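\documentclass[a4paper,10pt]{article}
\usepackage[a4paper,centering]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\R}{\mathbb R}

\title{Largest minimal halving sections in dimension three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that every convex body in $\R^3$ is divided into two equal volumes by a plane section whose area does not exceed that of the equatorial disk of the ball with the same volume. Unless the body is a ball, the section can be taken strictly smaller. This answers the three dimensional form of a question of Santal\'o, whose planar form is known to have a negative answer. The inequality is stable, with an optimal exponent. We deduce that the ball maximizes the isoperimetric profile among convex sets of $\R^3$ with given volume for all volume fractions in an interval around $1/2$, as predicted numerically by Bogosel and Oudet.
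\end{abstract}

\section{Introduction}

In \cite{BO} Bogosel and Oudet ask which set of given volume is the most expensive to divide, and their computations in dimensions two and three always lead to the ball. Let $\Omega\subset\R^d$ be a convex body, by which we mean a bounded open convex set. Assume that its volume $|\Omega|$ equals the volume $v_d$ of the unit ball $B$. For $c\in(0,1)$ the \emph{isoperimetric profile} of $\Omega$ is
\[
I(\Omega,c)=\min\{\Per_\Omega(\omega):\omega\subset\Omega,\ |\omega|=c|\Omega|\},
\]
where $\Per_\Omega$ is the relative perimeter. For convex sets, the first part of \cite[Conjecture 4.1]{BO} says that the ball solves
\begin{equation}\label{eq:curved}
\max\{I(\Omega,c):\Omega\text{ convex},\ |\Omega|=v_d\}.
\end{equation}
The case $c=1/2$ goes back to P\'olya \cite{polya}, and the general case to Wichiramala \cite{wich}; see also \cite{morgan}.

A more demanding problem is obtained when only flat cuts are allowed. For every unit vector $\xi$ exactly one hyperplane $\Pi_\xi$ orthogonal to $\xi$ halves the volume of $\Omega$. Define the \emph{minimal halving section}
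\[
FI(\Omega)=\inf_{|\xi|=1}\mathcal H^{d-1}(\Omega\cap\Pi_\xi)
\]
and consider
\begin{equation}\label{eq:flat}
\max\{FI(\Omega):\Omega\text{ convex},\ |\Omega|=v_d\}.
\end{equation}
Santal\'o asked whether the disk solves \eqref{eq:flat} in the plane \cite[Problem A26]{CFG}. We have $I(\Omega,1/2)\le FI(\Omega)$, with equality for the ball. Hence optimality of the ball in \eqref{eq:flat} implies its optimality in \eqref{eq:curved} for $c=1/2$. The closest earlier results are the following:
\begin{itemize}[topsep=0pt,noitemsep]
\item Esposito, Ferone, Kawohl, Nitsch and Trombetti \cite{EFKNT} solve both halving problems in the plane, and the answers differ. The disk solves \eqref{eq:curved} for $c=1/2$. The only solution of \eqref{eq:flat} is the Auerbach triangle \cite{auerbach}, so the answer to Santal\'o's question is negative.
\item The planar problem \eqref{eq:curved} is studied for small fractions in \cite{berry}, and for sets with two axes of symmetry and perturbations of the disk in \cite{wang}.
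\item For centrally symmetric bodies all halving hyperplanes contain the center. The ball is then optimal in \eqref{eq:flat}, by P\'olya's argument in the plane and by Busemann's inequality \cite{busemann} in general. Without symmetry, the same argument combined with Gr\"unbaum's inequality \cite{grunbaum} gives $FI(\Omega)\le(32/27)^{2/3}\pi\approx1.12\,\pi$ in $\R^3$, whereas $FI(B)=\pi$.
\end{itemize}

We show that the Auerbach triangle has no counterpart in space. The following results are proved for $d=3$:
\begin{itemize}[topsep=0pt,noitemsep]
\item The ball is the only solution of \eqref{eq:flat}. Moreover $\pi-FI(\Omega)$ controls the square of the distance from $\Omega$ to a ball (Theorem \ref{thm:flat}).
\item The ball is the only solution of \eqref{eq:curved} for all $c$ in an interval around $1/2$ (Theorem \ref{thm:curved}).
\end{itemize}

The proof compares each halving plane with the parallel plane through the centroid. The sections through the centroid have mean area $\pi(1-\delta)$, where $\delta>0$ unless $\Omega$ is a ball. Moving these planes to the halving position may increase the area. We bound the mean increase by a quadratic form in the radial function and its cube, which is diagonal in spherical harmonics. Near the ball the odd harmonics of degree at least three use up at most $81\%$ of the gain $\delta$. The main work is to keep the proportion below one for bodies as far from the ball as a cone or a tetrahedron. This is reduced to an elementary inequality in two real variables.

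Several ingredients are borrowed. Choosing the origin to control the first harmonic is an idea of Weinberger \cite{weinberger}, and harmonic expansions of nearly spherical sets are used as in Fuglede \cite{fuglede}. Derivatives of section functions are expressed through powers of the radial function in \cite{GKS}. Sections through the centroid are compared with parallel ones in \cite{MM,fradelizi}. The concavity in Section \ref{sec:onedir} is the flat analogue of a result of Kuwert \cite{kuwert}.

{\bf Outline and summary of results.} Section \ref{sec:theory} collects the classical tools and the estimates involving a single direction. In Section \ref{sec:average} these estimates are averaged over all directions. The main theorems are stated and proved in Section \ref{sec:results}. Section \ref{sec:remarks} shows that the stability exponent is optimal and that halving sections cannot be replaced by maximal sections.

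\section{Theoretical aspects}\label{sec:theory}

\subsection{Notation and classical results}

From now on $\Omega\subset\R^3$ is a convex body of volume $v_3=4\pi/3$ \emph{whose centroid is the origin}, and $\rho:S^2\to(0,\infty)$ is its radial function. For a function $f$ on $S^2$ we write $\av f$ for its mean, $\|f\|^2=\av{f^2}$, and $f_k$ for its projection on the spherical harmonics of degree $k$. The even and odd parts of $f$ are $f^e$ and $f^o$. The normalizations of $\Omega$ read
\[
\av{\rho^3}=1,\qquad(\rho^4)_1=0 .
\]
Define
\begin{equation}\label{eq:delta}
\delta=1-\av{\rho^2}=\av{\phi(\rho)},\qquad
\phi(r)=\tfrac23r^3-r^2+\tfrac13=\tfrac13(r-1)^2(2r+1).
\end{equation}
Thus $\delta\ge0$, with equality only for $\Omega=B$. We use the following known facts.
\begin{itemize}[topsep=0pt,noitemsep]
\item {\bf Brunn's theorem} \cite{schneider}. Let $A(\xi,t)$ be the area of $\Omega\cap\{x\cdot\xi=t\}$. Then $\sqrt{A(\xi,\cdot)}$ is concave on the interval where it is positive.
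\item {\bf Gr\"unbaum's inequality} \cite{grunbaum}. A plane through the centroid leaves at least $27/64$ of the volume on each side.
\item {\bf Minkowski's inclusion} \cite{schneider}. We have $-\Omega\subset3\Omega$, that is, $\rho(u)\le3\rho(-u)$.
\item {\bf The Funk--Hecke formula} \cite{groemer}. Let $Y$ be a spherical harmonic of degree $k$, let $P_k$ be the Legendre polynomial, and let $\psi$ be bounded and measurable. The mean of $\xi\mapsto\psi(u\cdot\xi)Y(\xi)$ equals $\frac12Y(u)\int_{-1}^1\psi P_k$.
\item {\bf Isoperimetry in the ball} \cite{BM,BS}. The minimum $I(B,c)$ is attained by a set cut off by a sphere or a plane orthogonal to $\partial B$. Moreover $I(B,c)\ge\pi(2c)^{2/3}$ for $c\le1/2$.
\end{itemize}

\subsection{Sections orthogonal to a given direction}\label{sec:onedir}

To the plane $\xi^\perp$ we associate its normalized area, slope and imbalance:
\[
a(\xi)=\frac{A(\xi,0)}\pi,\qquad
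b(\xi)=\lim_{t\to0}\frac{A(\xi,t)-A(\xi,-t)}{2\pi t},\qquad
\eta(\xi)=\frac1{v_3}\int_\Omega\sgn(x\cdot\xi)\,dx .
\]
The limit exists by Brunn's theorem. The function $a$ is even, while $b$ and $\eta$ are odd. Gr\"unbaum's inequality gives $|\eta|\le5/32$.

Fix $\xi$. For $s\in(-1,1)$ define $t(s)$ and $J(s)$ by
\[
|\Omega\cap\{x\cdot\xi<t(s)\}|=\frac{1+s}2\,v_3,\qquad J(s)=\big(A(\xi,t(s))/\pi\big)^{3/2}.
\]
The halving plane corresponds to $s=0$ and the plane $\xi^\perp$ to $s=-\eta$. We have $t'=\frac23J^{-2/3}$. Consequently the one-sided derivatives of $J$ at $s$ are those of $2\sqrt{A(\xi,\cdot)/\pi}$ at $t(s)$, and $J$ is concave. Since $J$ is also positive,
\begin{equation}\label{eq:concave}
(1-|s|)J(0)\le J(s)\le a^{3/2}+\frac b{\sqrt a}\,(s+\eta)\qquad(-1<s<1).
\end{equation}

The first inequality shows that a body with large halving sections is no more spread out than a double cone.

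\begin{prop}\label{prop:apriori}
If $FI(\Omega)\ge\mu\pi$ with $\mu>0$, then $\rho\le2/\mu$. If $FI(\Omega)\ge\pi$, then
\begin{equation}\label{eq:apriori}
\rho\le2\qquad\text{and}\qquad\av{\rho(u)^5(u\cdot\xi)^2}\le\frac23\quad\text{for every }\xi\in S^2 .
\end{equation}
\end{prop}

\emph{Proof:} Let $z(s)=2\sgn(s)\big(1-(1-|s|)^{1/3}\big)$. Since $J(0)\ge\mu^{3/2}$, \eqref{eq:concave} gives $0<t'\le z'/\mu$. The centroid condition gives $\int_{-1}^1t=0$. Therefore
\[
\sup_{x\in\Omega}x\cdot\xi=t(1)=\frac12\int_{-1}^1(t(1)-t(s))\,ds\le\frac1{2\mu}\int_{-1}^1(z(1)-z(s))\,ds=\frac2\mu .
\]
As $\xi$ is arbitrary, $\rho\le2/\mu$. For $\mu=1$ we also obtain
\[
\frac35\av{\rho^5(u\cdot\xi)^2}=\frac1{v_3}\int_\Omega(x\cdot\xi)^2
=\frac12\int_{-1}^1t^2\le\frac12\int_{-1}^1(t-t(0))^2\le\frac12\int_{-1}^1z^2=\frac25 .
\]
\hfill$\square$

The next estimate bounds the area gained in passing from $\xi^\perp$ to $\Pi_\xi$. It is linear in $a$, which will allow us to compute its mean exactly.

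\begin{prop}\label{prop:shift}
Suppose that $\rho\le2$ and $FI(\Omega)\ge\mu\pi$, where $4/5\le\mu\le1$. Then on $S^2$
\begin{equation}\label{eq:shift}
\mu(\mu-a)\le\frac23\,b\eta+\frac9{25}\,\eta^2 .
\end{equation}
\end{prop}

\emph{Proof:} Replacing $\xi$ by $-\xi$ if necessary, assume $\eta\ge0$. Put $\alpha=a/\mu$ and $\beta=b/\mu^2$. Since $a\le4$, we have $\alpha\le5$. Use the first inequality of \eqref{eq:concave} at $s=-\eta$, and the second at $s=0$ and as $s\to1$. This gives
\begin{equation}\label{eq:three}
\alpha^{3/2}\ge1-\eta,\qquad\beta\eta\ge\alpha^{1/2}-\alpha^2,\qquad\beta\ge-\frac{\alpha^2}{1+\eta}.
\end{equation}
It is enough to show that $X:=1-\alpha-\frac23\beta\eta\le\frac9{25}\eta^2$, because multiplication by $\mu^2\le1$ then gives \eqref{eq:shift}.

Let $\chi(\alpha)=1-\alpha-\frac23(\alpha^{1/2}-\alpha^2)$. With $q=\sqrt\alpha$ we have
\[
\chi(\alpha)=(q^3-1)^2\,\frac{2q^2+4q+3}{3(q^2+q+1)^2}.
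\]
The fraction decreases for $q>0$ and is less than $0.357$ at $q=0.94$. Since $0.94^3<27/32$,
\begin{equation}\label{eq:chi}
\chi(\alpha)\le\tfrac9{25}(\alpha^{3/2}-1)^2\qquad\text{whenever }\alpha^{3/2}\ge27/32 .
\end{equation}
Set $\alpha_*=(1+\eta)^{2/3}$. If $\alpha\le\alpha_*$, then \eqref{eq:three} gives $|\alpha^{3/2}-1|\le\eta\le5/32$ and $X\le\chi(\alpha)$, so \eqref{eq:chi} applies. If $\alpha>\alpha_*$, the last inequality of \eqref{eq:three} gives
\[
X\le1-\alpha+\frac23\,\frac\eta{1+\eta}\,\alpha^2 .
\]
The right hand side decreases for $\alpha\in[0,5]$, because $\eta/(1+\eta)\le5/37$. Its value at $\alpha_*$ is $\chi(\alpha_*)\le\frac9{25}\eta^2$. \hfill$\square$

\section{Averaging over the directions}\label{sec:average}

\subsection{Expansion in spherical harmonics}

For odd $k$ let $h_k=\int_0^1P_k$ and $\tau_k=k(k+1)h_k^2$. Integration of Legendre's equation on $[0,1]$ gives $P_k'(0)=k(k+1)h_k$. From $P_{k+2}'(0)=-\frac{k+2}{k+1}P_k'(0)$ we get $h_{k+2}=-\frac k{k+3}h_k$ and $\tau_{k+2}=\frac{k(k+2)}{(k+1)(k+3)}\tau_k$. Hence
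\begin{equation}\label{eq:mult}
h_1=\tau_1=\frac12,\qquad h_3=-\frac18,\qquad12h_k^2\le\tau_k\le\frac3{16}\quad(k\ge3).
\end{equation}

\begin{prop}\label{prop:harm}
We have $\av a=1-\delta$. For odd $k$,
\[
\eta_k=h_k\,(\rho^3)_k,\qquad b_k=2k(k+1)h_k\,\rho_k .
\]
\end{prop}

\emph{Proof:} The number $a(\xi)$ is the mean of $\rho^2$ on the great circle orthogonal to $\xi$, so $\av a=\av{\rho^2}$. In polar coordinates $\eta(\xi)=\av{\rho(u)^3\sgn(u\cdot\xi)}$, and the Funk--Hecke formula gives $\eta_k$.

Let $Y$ be a harmonic of degree $k\ge1$ and let $r_0=\min\rho$. For a continuous function $\psi$ supported in $(-r_0,r_0)$ the same formula gives
\[
\int_\R\psi(t)\av{YA(\cdot,t)}dt=\int_\Omega\av{Y(\xi)\psi(x\cdot\xi)}dx
=\int_\Omega\frac{Y(x/|x|)}{2|x|}\int_{-|x|}^{|x|}\psi(t)P_k(t/|x|)\,dt\,dx .
\]
The ball $\{|x|<r_0\}$ contributes nothing, since $\av Y=0$. Thus, for $|t|<r_0$,
\[
\av{YA(\cdot,t)}=2\pi\Big\langle Y(u)\int_{r_0}^{\rho(u)}rP_k(t/r)\,dr\Big\rangle .
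\]
By Brunn's theorem the functions $A(\xi,\cdot)$ are Lipschitz on $[-r_0/2,r_0/2]$, uniformly in $\xi$. We may therefore pass to the limit in the symmetric difference quotient at $t=0$. This gives $\av{Yb}=2P_k'(0)\av{Y\rho}$. \hfill$\square$

\subsection{An inequality in two variables}

The following inequality will be applied on each chord through the centroid, with $r(1\pm\sqrt y)$ the lengths of its two parts. On the compact set
\[
\mathcal T=\{(r,y):r\ge0,\ 0\le y\le1/4,\ r(1+\sqrt y)\le2\}
\]
define $\Phi=\phi(r)+r^2(2r-1)y$ and
\[
Q_1=\frac9{400}\,r^2y\big(3+r^2(3+y)\big)^2,\qquad
Q_2=\frac56\,ry\,\frac{\big(3+y-\frac{13}5r(1+y)\big)^2}{1+10y+5y^2}.
\]

\begin{prop}\label{prop:twovar}
There exists $\theta<1$ such that $Q_1+Q_2\le\theta\,\Phi$ on $\mathcal T$.
\end{prop}

\emph{Proof:} Put $x=r-1$. Near $(r,y)=(1,0)$ we have $\Phi=(1+o(1))(x^2+y)$ and $Q_1+Q_2=(\frac{81}{100}+\frac2{15}+o(1))y$, where $\frac{81}{100}+\frac2{15}<1$. By compactness it remains to prove that $Q_1+Q_2<\Phi$ at every point of $\mathcal T$ other than $(1,0)$. This is clear for $r=0$. For $r>0$ we must show that
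\[
T:=\frac{\Phi-Q_1-Q_2}r=\frac{2r+1}{3r}\,x^2+yw-\frac{Q_2}r
\]
is positive. Here $w=2r^2-r-\frac9{400}r\big(3+r^2(3+y)\big)^2=w_0-yw_1$, with the exact expressions
\begin{align*}
w_0&=0.19+0.57x-1.24x^2-2.43x^3-1.0125x^4-0.2025x^5,\\
w_1&=0.135\big(r^3+r^5(1+y/6)\big).
\end{align*}

{\bf Step 1: Bounds for $Q_2$.} The expression squared in $Q_2$ is
\[
\ell=0.4(1-4y)-2.6(1+y)x .
\]
By the Cauchy--Schwarz inequality, and since $\frac56\cdot2.6^2/0.58<9.72$,
\[
\tfrac56\,y\ell^2\le\Big(\tfrac2{15}y(1-4y)+0.58x^2\Big)\Big(1-4y+9.72\,y(1+y)^2\Big).
\]
The inequality $9.72(1+y)^2\le14+5y$ holds at $y=0$ and $y=1/4$, hence in between by convexity. So the last factor is at most $1+10y+5y^2$, and
\begin{equation}\label{eq:Q2a}
Q_2/r\le\tfrac2{15}y(1-4y)+0.58x^2 .
\end{equation}
If $x\ge0.16$, then $-2.6(1+y)x\le\ell\le0$. In this case $\frac56y\ell^2\le0.58x^2\cdot9.72\,y(1+y)^2$, and therefore
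\begin{equation}\label{eq:Q2b}
Q_2/r\le0.58x^2\qquad(x\ge0.16).
\end{equation}

{\bf Step 2: The range $x\le0$.} Let $t=-x\in[0,1)$. Then
\[
w_0\ge0.19-0.57t-t(1.24t-1.41t^2)\ge0.19-0.85t,\qquad w_1\le0.28,\qquad\frac{2r+1}{3r}\ge1 .
\]
Using \eqref{eq:Q2a} and then $4y\le1$, we find
\[
T\ge0.42t^2-0.85ty+y(0.056+0.25y)\ge0.42t^2-0.85ty+0.47y^2 .
\]
This form is positive definite, because $0.85^2<4\cdot0.42\cdot0.47$.

{\bf Step 3: The range $0\le x\le0.16$.} Here $w_0\ge0.19+(0.57-0.27)x\ge0.19$ and $w_1\le0.51<8/15$. Also $\frac{2r+1}{3r}>\frac23$. Hence \eqref{eq:Q2a} gives $T\ge0.08x^2+0.05y$.

{\bf Step 4: The range $x\ge0.16$.} By \eqref{eq:Q2b},
\[
T\ge T_*:=\Big(\frac{2r+1}{3r}-0.58\Big)x^2+yw_0-y^2w_1 .
\]
For fixed $r$ the function $T_*$ is concave in $y$ and positive at $y=0$. It is enough to check its sign at the largest admissible $y$.

If $r\le4/3$, this value is $y=1/4$. Since $\frac{2r+1}{3r}\ge\frac{11}{12}$,
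\[
4T_*\ge1.34(r-1)^2+2r^2-r-0.2025\,r\big(1+\tfrac{13}{12}r^2\big)^2 .
\]
On $[1,4/3]$ the second derivative of the right hand side is at most $6.68-0.2025\cdot36<0$. Its values at $1$ and $4/3$ exceed $0.12$ and $0.05$, respectively. It is therefore positive.

If $4/3\le r<2$, the largest $y$ satisfies $r\sqrt y=2-r$. Write $r=\frac43+\frac\zeta2$ with $0\le\zeta<\frac43$. Then
\begin{equation}\label{eq:edge}
\frac{rT_*}{(2-r)^2}=\Big(\frac{2r+1}3-0.58r\Big)\Big(\frac{r-1}{2-r}\Big)^2+\frac53+\zeta-\frac9{400}\Big(\frac{79}9+\frac{10}3\zeta+\zeta^2\Big)^2 .
\end{equation}
The first factor exceeds $0.44$, and $\frac{r-1}{2-r}=\frac32(1-\frac34\zeta)^{-1}-1\ge\frac12+\zeta+\frac45\zeta^2$. So the positive terms in \eqref{eq:edge} add up to at least
\[
1.77+1.44\zeta+0.79\zeta^2+0.70\zeta^3+0.28\zeta^4 .
\]
The subtracted term is at most $1.74+1.32\zeta+0.65\zeta^2+0.15\zeta^3+0.03\zeta^4$. Hence $T_*>0$. For $r=2$ only $y=0$ is admissible, and the proof is complete. \hfill$\square$

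\subsection{The mean cost of moving the planes}

\begin{prop}\label{prop:cost}
If $\Omega$ satisfies \eqref{eq:apriori}, then $\av{\frac23b\eta+\frac9{25}\eta^2}\le\theta\,\delta$, where $\theta<1$ is the constant of Proposition \ref{prop:twovar}.
\end{prop}

\emph{Proof:} {\bf Step 1: Separating the first harmonic.} By Proposition \ref{prop:harm} and Parseval's identity,
\[
\av{\tfrac23b\eta+\tfrac9{25}\eta^2}=\sum_{k\text{ odd}}\av{q_k\big((\rho^3)_k,\rho_k\big)},\qquad
q_k(X,Z)=\tfrac43\tau_kXZ+\tfrac9{25}h_k^2X^2 .
\]
Let $N(X,Z)=\frac9{400}(X+3Z)^2$. Direct computation gives
\begin{align*}
1600\,(N-q_3)&=27X^2-184XZ+324Z^2,\\
1200\,\big(N+\tfrac5{12}X^2-q_1\big)&=419X^2-638XZ+243Z^2 .
\end{align*}
Both forms are nonnegative, their discriminants being $-1136$ and $-224$. For $k\ge3$, \eqref{eq:mult} gives $q_k\le\frac{16}3\tau_kq_3\le\frac{16}3\tau_kN\le N$. Summing over $k$,
\begin{equation}\label{eq:split}
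\av{\tfrac23b\eta+\tfrac9{25}\eta^2}\le\frac9{400}\,\|(\rho^3+3\rho)^o\|^2+\frac5{12}\,\|(\rho^3)_1\|^2 .
\end{equation}

{\bf Step 2: The first harmonic.} Let $g=(\rho^3-\frac{13}{20}\rho^4)^o$. Since $(\rho^4)_1=0$, we have $(\rho^3)_1=g_1$. This function is a multiple of $u\mapsto u\cdot\xi$ for some unit vector $\xi$. By the Cauchy--Schwarz inequality and \eqref{eq:apriori},
\begin{equation}\label{eq:first}
\|(\rho^3)_1\|^2=3\av{g(u)\,u\cdot\xi}^2\le3\av{\frac{g^2}{(\rho^5)^e}}\av{(\rho^5)^e(u\cdot\xi)^2}\le2\av{\frac{g^2}{(\rho^5)^e}}.
\end{equation}

{\bf Step 3: Reduction to chords.} Given a pair of antipodal points, choose $u$ in it so that $\rho(u)\ge\rho(-u)$, and write $\rho(\pm u)=r(1\pm\sqrt y)$. Minkowski's inclusion and $\rho\le2$ show that $(r,y)\in\mathcal T$. At the point $u$,
\begin{gather*}
\rho^o=r\sqrt y,\qquad(\rho^3)^o=r^3\sqrt y\,(3+y),\qquad(\rho^4)^o=4r^4\sqrt y\,(1+y),\\
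(\rho^5)^e=r^5(1+10y+5y^2),\qquad\phi(\rho)^e=\Phi .
\end{gather*}
By \eqref{eq:first}, the right hand side of \eqref{eq:split} is thus at most $\av{Q_1+Q_2}$. Proposition \ref{prop:twovar} and \eqref{eq:delta} give $\av{Q_1+Q_2}\le\theta\av\Phi=\theta\delta$. \hfill$\square$

\section{Results}\label{sec:results}

We can now solve problem \eqref{eq:flat} in dimension three.

\begin{thm}\label{thm:flat}
Every convex body $\Omega\subset\R^3$ with $|\Omega|=v_3$ satisfies $FI(\Omega)\le\pi$, with equality if and only if $\Omega$ is a ball. More precisely, there is an absolute constant $\kappa>0$ such that
\begin{equation}\label{eq:stab}
FI(\Omega)\le\pi-\kappa\,|\Omega\triangle B|^2,
\end{equation}
where $B$ is the unit ball centered at the centroid of $\Omega$.
\end{thm}

\emph{Proof:} {\bf Step 1: The inequality and the equality case.} Suppose that $\Omega$ satisfies \eqref{eq:apriori} and that $FI(\Omega)\ge\mu\pi$ with $4/5\le\mu\le1$. Take the mean of \eqref{eq:shift}. Propositions \ref{prop:harm} and \ref{prop:cost} give $\mu(\mu-1+\delta)\le\theta\delta$, that is,
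\begin{equation}\label{eq:key}
(\mu-\theta)\,\delta\le\mu(1-\mu).
\end{equation}
If $FI(\Omega)\ge\pi$, then \eqref{eq:apriori} holds by Proposition \ref{prop:apriori}, and we may take $\mu=1$. We obtain $\delta=0$, so $\Omega=B$.

{\bf Step 2: Compactness.} We claim that $FI(\Omega_j)\to\pi$ implies $\rho_j\to1$ uniformly. By Proposition \ref{prop:apriori} the sets $\Omega_j$ are uniformly bounded. By Blaschke's selection theorem every subsequence has a further subsequence converging in the Hausdorff distance. The limit $\Omega$ is a convex body of volume $v_3$ with centroid at the origin. For each $\xi$ the halving planes of $\Omega_j$ converge to that of $\Omega$. This plane meets the interior of $\Omega$, so the areas of the sections converge too. Hence $FI(\Omega)\ge\pi$, and $\Omega=B$ by Step 1. This proves the claim.

{\bf Step 3: Stability.} The ball satisfies \eqref{eq:apriori} with strict inequalities. By Step 2 there is $\mu_0\in(\max\{\theta,4/5\},1)$ such that \eqref{eq:apriori} holds whenever $\mu:=FI(\Omega)/\pi\ge\mu_0$. For these bodies \eqref{eq:key} gives $\delta\le(1-\mu)/(\mu_0-\theta)$. Since $\rho\le2$, we also have
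\[
|\Omega\triangle B|=v_3\av{|\rho^3-1|}\le7v_3\|\rho-1\|\le7v_3\sqrt{3\delta}.
\]
This proves \eqref{eq:stab} when $\mu\ge\mu_0$. When $\mu<\mu_0$ it holds for small $\kappa$, because $|\Omega\triangle B|\le2v_3$. \hfill$\square$

\medskip
The theorem gives the three dimensional version of \cite[Corollary 1.1]{EFKNT}. For $\alpha\ge2/3$ consider the relative isoperimetric constant
\[
\gamma_\alpha(\Omega)=\inf_{0<c\le1/2}\frac{I(\Omega,c)}{(c|\Omega|)^\alpha}.
\]
For $\alpha=1$ it is the first nontrivial Neumann eigenvalue of the $1$-Laplacian.

\begin{cor}
For every $\alpha\ge2/3$ the ball is the only maximizer of $\gamma_\alpha$ among convex bodies of $\R^3$ with given volume.
\end{cor}

\emph{Proof:} We have $\gamma_\alpha(\Omega)\le FI(\Omega)(v_3/2)^{-\alpha}$. The inequality $I(B,c)\ge\pi(2c)^{2/3}$ gives $\gamma_\alpha(B)=\pi(v_3/2)^{-\alpha}$. Apply Theorem \ref{thm:flat}. \hfill$\square$

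\medskip
For $c\ne1/2$ the best cut of the ball is curved, so plane sections alone cannot solve \eqref{eq:curved}. For $c$ near $1/2$ they do reduce the problem to nearly spherical bodies.

\begin{thm}\label{thm:curved}
There exists $c_0>0$ such that, for $d=3$ and $|c-1/2|<c_0$, the ball is the only solution of problem \eqref{eq:curved}.
\end{thm}

\emph{Proof:} {\bf Step 1: Reduction to nearly spherical bodies.} In every direction the two planes cutting off a fraction $c$ of the volume give sections of area at least $I(\Omega,c)$. The halving plane lies between them, so $FI(\Omega)\ge I(\Omega,c)$ by Brunn's theorem. Also $I(B,c)\to\pi$ as $c\to1/2$. By Step 2 of the previous proof, bodies with $I(\Omega,c)\ge I(B,c)$ are uniformly close to $B$ when $c$ is close to $1/2$. Put $f=\rho^3-1$. It suffices to prove that
\begin{equation}\label{eq:local}
I(\Omega,c)\le I(B,c)-\tfrac16\|f\|^2
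\end{equation}
when $|c-1/2|+\|f\|_\infty$ is small. Below, $o(1)$ tends to zero with this quantity.

{\bf Step 2: The competitors.} Let $D$ be an equatorial disk of $B$. Fix a smooth radial function $\psi$, compactly supported in $B$, with $\int_D\psi=1$ and $\int_D|\nabla\psi|^2<3$. It is obtained by approximating $\frac2\pi(1-|x|^2)$, whose Dirichlet integral on $D$ is $8/\pi$. We may assume that $\Omega$ contains the support of $\psi$. For small $p$ and $s$ let
\[
E_s(\xi)=\{x:\ x\cdot\xi>p(1+|x|^2)+s\psi(x)\}.
\]
The boundary of $E_0$ is a sphere or a plane orthogonal to $\partial B$. Choose $p=o(1)$ so that $|E_0\cap B|=cv_3$. Then $\Per_B(E_0)=I(B,c)$.

The functions $S=\Per_B(E_s)$ and $V=|E_s\cap B|$ are smooth in $(p,s)$ near $(0,0)$. At $s=0$ we have $\partial_sS=\Lambda\,\partial_sV$, where $\Lambda=o(1)$ is the sum of the principal curvatures of $\partial E_0$. At $(0,0)$ we have $\partial_sV=-1$ and $\partial_s^2S=\int_D|\nabla\psi|^2<3$. Hence, for small $m$, some value of $s$ changes the volume by $-m$ and the perimeter by at most $-\Lambda m+\frac32m^2$. These changes take place in the support of $\psi$, so they are the same in $\Omega$ as in $B$. With $m(\xi)=|E_0(\xi)\cap\Omega|-cv_3$ we get, for every $\xi$,
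\begin{equation}\label{eq:comp}
I(\Omega,c)\le\Per_\Omega(E_0(\xi))-\Lambda m(\xi)+\tfrac32m(\xi)^2 .
\end{equation}

{\bf Step 3: Mean of the first two terms.} Let $B_r$ be the centered ball of radius $r$, and define $G$ near $1$ by
\[
G(r^3)=\Per_{B_r}(E_0)-\Lambda\big(|E_0\cap B_r|-cv_3\big).
\]
A random rotation sends a point $x$ into $\Omega$ with probability $\av{1_{\{\rho>|x|\}}}$. By Fubini's theorem the mean over $\xi$ of the first two terms in \eqref{eq:comp} is therefore $\av{G(1+f)}$. For $p=0$ we have $G(z)=\pi z^{2/3}$ and $G''(1)=-2\pi/9<-2/3$. The function $G$ depends smoothly on $p$, and $\av f=0$. Taylor's formula gives
\[
\av{G(1+f)}\le G(1)-\tfrac13\|f\|^2=I(B,c)-\tfrac13\|f\|^2 .
\]

{\bf Step 4: Mean of the last term.} In the shell $1/2\le|x|\le2$ the sets $E_0(\xi)$ and $\{x\cdot\xi>0\}$ differ only where $|x\cdot\xi|\le3|p||x|$. This shell contains $\Omega\triangle B$, so
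\[
\Big|m(\xi)-\frac{v_3}2\eta(\xi)\Big|\le v_3\av{|f(u)|\,1_{\{|u\cdot\xi|\le3|p|\}}}\le v_3\sqrt{3|p|}\,\|f\| .
\]
From $\rho^4=1+\frac43f+O(f^2)$ and $(\rho^4)_1=0$ we get $\|f_1\|=o(1)\|f\|$. Proposition \ref{prop:harm} and \eqref{eq:mult} then give $\|\eta\|\le(\frac18+o(1))\|f\|$. Thus $\frac32\|m\|^2\le(\frac{\pi^2}{96}+o(1))\|f\|^2\le\frac16\|f\|^2$. Taking the mean of \eqref{eq:comp} proves \eqref{eq:local}. \hfill$\square$

\section{Remarks on sharpness}\label{sec:remarks}

One family of bodies shows two limits of Theorem \ref{thm:flat}. Let $Y$ be a harmonic of degree three with $\|Y\|=1$. Averaging on great circles multiplies harmonics of even degree $k$ by $P_k(0)\ne0$. So there is an even polynomial $W$ whose mean on the circle orthogonal to $\xi$ is $\frac94(1-Y(\xi)^2)$, and $\av W=0$. Define $\Omega_\varepsilon$ by
\[
\rho^2=\lambda+2\varepsilon Y+\varepsilon^2W,
\]
where $\lambda=1-\varepsilon^2+O(\varepsilon^3)$ is fixed by the volume constraint. For small $\varepsilon>0$ this body is smooth and convex, and its centroid is $O(\varepsilon^2)$. The formulas of Proposition \ref{prop:harm} do not use the position of the centroid. For $t=O(\varepsilon)$ they give
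\[
\frac{A(\xi,t)}\pi=1+\varepsilon^2\Big(\frac54-\frac94Y(\xi)^2\Big)-3\varepsilon Y(\xi)\,t-t^2+O(\varepsilon^3),
\]
and the halving plane is at $t=-\frac14\varepsilon Y(\xi)+O(\varepsilon^2)$.

{\bf The stability exponent.} The halving sections have area $\pi\big(1+\varepsilon^2(\frac54-\frac{25}{16}Y^2)\big)+O(\varepsilon^3)$. The distance $|\Omega_\varepsilon\triangle B|$ is of order $\varepsilon$. Hence the exponent $2$ in \eqref{eq:stab} cannot be lowered.

{\bf Maximal sections.} In \emph{every} direction the largest section of $\Omega_\varepsilon$ has area $\pi(1+\frac54\varepsilon^2)+O(\varepsilon^3)>\pi$. Theorem \ref{thm:flat} therefore cannot be obtained by looking for a direction in which all sections are small.

\section{Conclusions}

Among convex bodies of $\R^3$ with given volume, the ball is the only maximizer of
\begin{itemize}[topsep=0pt,noitemsep]
\item the least area of a plane section that halves the volume, although the disk does not have this property in the plane;
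\item the least area of a surface that cuts off a fraction $c$ of the volume, for $c$ close to $1/2$.
\end{itemize}

The constants $\kappa$ and $c_0$ come from compactness arguments and are not explicit. We do not prove the conjecture of \cite{BO} for fractions far from $1/2$, for partitions into three or more cells, or for non-convex sets. The constants in Propositions \ref{prop:shift} and \ref{prop:twovar} are specific to dimension three.

\end{document}
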